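\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
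\numberwithin{equation}{section}

\begin{document}

\title{Optimal Second-Order Rates for Quantum Decoupling without a Catalyst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many qubits Alice must discard, after a local isometry of her choice and with no catalyst, to leave her system nearly uncorrelated with an environment. For finite-dimensional states and trace distance, we characterize the one-shot cost by a semidefinite program, up to a slack $\delta$ in the error and $O(\log\log|A|+\log(1/\delta))$ qubits. For many copies of a correlated state, we determine the second-order rate. It is given by a variational problem for finitely many bosonic modes, and in general it is not a normal quantile. When the mutual information variance is positive, we give a necessary and sufficient condition for this rate to equal the catalytic one. The condition fails for almost every state, and a catalyst then saves order $\sqrt n$ qubits at every fixed error.

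As an application, we obtain the second-order quantum communication cost of state merging without shared entanglement. Unlimited maximally entangled states do not change this rate, whereas for almost every state suitable non-maximally entangled states lower it.
\end{abstract}

\maketitle

\section{Introduction}

Decoupling is the task of making a quantum system $A$ independent of an environment $E$ by acting on $A$ alone. It underlies state merging and the protocols derived from it \cite{HOW07,ADHW09}, and its cost gives an operational meaning to the total correlation of a state \cite{GPW05}.

In \emph{standard decoupling}, Alice applies an isometry $U:A\to CD$ to her part of a finite-dimensional state $\rho_{AE}$ and discards $D$. The least error at cost $k$ and the least cost at error $\eps$ are
\begin{align*}
\Delta(\rho,k)&:=\inf\Big\{\tfrac12\big\|\Tr_D[U\rho_{AE}U^\dagger]-\tau_C\otimes\rho_E\big\|_1:\ |D|\le\e^k\Big\},\\
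k^\eps(\rho)&:=\inf\{k\ge0:\Delta(\rho,k)\le\eps\}.
\end{align*}
The first infimum runs over all isometries $U$ and all states $\tau_C$. Using an isometry amounts to allowing pure ancillas; our asymptotic results also hold for unitaries. In \emph{catalytic decoupling} \cite{MBD17}, Alice may first append any mixed state $\theta_{A'}$, which she need not return. Its error is $\Delta_{\rm cat}(\rho,k):=\inf_\theta\Delta(\rho\otimes\theta,k)$.

For $n$ copies, both tasks cost $\frac n2I(A:E)+o(n)$. Majenz \emph{et al.}\ \cite{MBD17} found the one-shot and second-order costs of catalytic decoupling, and noted that no second-order expansion was known for standard decoupling. Shen, Gao and Cheng \cite{SGC24} later found the expansion for a Haar-random unitary and a maximally mixed $\tau_C$. This leaves two questions. What is the optimal cost of standard decoupling beyond first order? Does a catalyst reduce it?

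We answer both. Theorem~\ref{theo:oneshot} characterizes the one-shot cost by a semidefinite program. Theorem~\ref{theo:second} determines the second-order rate $r_\eps$ for every state with $I(A:E)>0$ and every $\eps\in(0,1)$. In particular,
\begin{equation}\label{eq:expansion}
k^\eps(\rho^{\otimes n})=\tfrac n2I(A:E)+\sqrt n\,r_\eps+o(\sqrt n),\qquad r_\eps:=\inf\{r:\cE(r)\le\eps\},
\end{equation}
for all $\eps\in(0,1)$ outside an at most countable set.

The function $\cE$ has a simple interpretation. Let $X$ and $W$ be the limiting Gaussian fluctuations of $-\log\rho_A$ and $\log\rho_E-\log\rho_{AE}$. Let $u$ be the fluctuation of $-\log\tau_C$, and let $r$ be the second-order cost. Alice's state fits into $CD$ only if $u\ge X-r$, and it can be decoupled only if $u\le W+r$. She must therefore choose
\begin{equation}\label{eq:window}
X-r\le u\le W+r
\end{equation}
by measuring her own system. But $u$ can be read from the output, so it must also be independent of $E$. The least error with which she can meet both requirements is $\cE(r)$.

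A catalyst with a broad spectrum hides $u$, and then the window \eqref{eq:window} only needs to be nonempty. When the mutual information variance is positive, Theorem~\ref{theo:gap} says exactly when this makes a difference. A correlated state of full rank has equal standard and catalytic second-order rates if and only if
\begin{equation}\label{eq:fullrank}
\Tr_A[(\log\rho_A)\rho_{AE}]=-H(A)\,\rho_E .
\end{equation}
For every other such state, the catalytic rate is strictly smaller at every error.

As an application, we treat fidelity as the criterion (Theorem~\ref{theo:merging}). This gives the second-order rate for the fully quantum Slepian--Wolf problem \cite{ADHW09}, that is, state merging by quantum communication alone. It also covers standard decoupling exactly as defined in \cite{MBD17}, where the marginal on $E$ is optimized too.

Section~\ref{sec:notation} collects the tools, and Section~\ref{sec:main} states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the achievability and converse bounds. Section~\ref{sec:gap} proves the criterion for a catalytic gap, Section~\ref{sec:merging} treats state merging, and Section~\ref{sec:concl} concludes.

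\subsection{Comparison with existing results}

The bound of Dupuis \emph{et al.}\ \cite{DBWR14} and the converse in \cite{MBD17} place the standard cost between $\frac12I_{\max}$ and $\frac12(H_{\max}(A)-H_{\min}(A|E))$, suitably smoothed. For $n$ copies these bounds generally differ at order $\sqrt n$. The result of \cite{SGC24} corresponds to the cost
\[
\tfrac n2\big(\log|A|-H(A|E)\big)-\tfrac12\sqrt{nV(A|E)}\,\Phi^{-1}(\eps)+O(\log n).
\]
This is optimal at first order only if $\rho_A$ is maximally mixed. In that case we recover the same second-order coefficient, now as an optimum over all protocols, although with a weaker remainder. The recent exponents for standard decoupling in \cite{BCY26,CGLQ26} also concern the Haar ensemble.

The tight results in \cite{BCR11,ADJ17,MBD17} allow a catalyst or arbitrary shared entanglement, as does the second-order analysis of channel simulation in \cite{BC26}. Achievability of the catalytic rate in trace distance follows from the convex splitting bound of \cite{CG23}. We rederive that rate for completeness; what is new in Theorem~\ref{theo:gap} is the comparison with the standard rate. Fixing the marginal on $E$ is known to alter second-order terms for fidelity-like criteria \cite{AR20,BCT26}. Our effect has a different cause, since it occurs for trace distance and also when the marginal is optimized.

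That cause is entanglement spread, which forces order $\sqrt n$ communication in entanglement dilution \cite{HW03,HL04} and which embezzling states remove \cite{vDH03}. Its relevance to one-shot merging was recognized in \cite{BCR11,MBD17}, and cutting a spectrum into flat pieces follows \cite{BCR11}. Our direct bound adapts the treatment of cross terms in \cite{SGC24} and is related to the Hermitian smoothing of \cite{RT26}. Lemma~\ref{lemm:split} is a form of Douglas factorization \cite{Dou66}. The same splitting appears in \cite{BC26}, as does the use of three commuting logarithms on a purification. Lemma~\ref{lemm:clt} is a version of the quantum central limit theorem; compare \cite{GVV89,GK06}.

\section{Notation and Information-Theoretic Quantities}\label{sec:notation}

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\pi$ denotes a maximally mixed state. Braces such as $\{O\le a\}$ denote spectral projections, and $O_+$ is the positive part. A \emph{test} is an operator $0\le T\le\one$. The fidelity of positive operators is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$.

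For a vector $\varphi\in\cX\otimes\cY$, not necessarily normalized, $\varphi_\cX$ is the marginal of $|\varphi\ra\la\varphi|$. We also view $\varphi$ as a matrix from $\cY$ to $\cX$, so that $\varphi_\cX=\varphi\varphi^\dagger$. We use two standard facts. First, $\varphi\varphi^\dagger\le\xi\xi^\dagger$ if and only if $\varphi=\xi L$ for a contraction $L$ \cite{Dou66}. Second,
\begin{equation}\label{eq:lift}
\omega_{D\cX}\le|D|\,\one_D\otimes\omega_\cX\qquad\text{for every }\omega_{D\cX}\ge0 .
\end{equation}

Fix a purification $\psi_{ABE}$ of $\rho_{AE}$. Except when discussing unitary protocols, we restrict $A$, $B$ and $E$ to the supports of their marginals, which does not change $\Delta$. We write $H(\cdot)$ for the von Neumann entropy, $H(A|E):=H(AE)-H(E)$, and
\[
I:=I(A:E)=H(A)-H(A|E),\qquad V:=\Tr\big[\rho_{AE}\big(\log\rho_{AE}-\log(\rho_A\otimes\rho_E)\big)^2\big]-I^2 .
\]

\begin{lemm}[Splitting]\label{lemm:split}
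Let $\chi\in\cX\otimes\cY$ and let $\sigma\ge0$ act on $\cX$. Then $\chi=\varphi+\beta$ with $\varphi_\cX\le\sigma$ and $\beta_\cX\le(\chi_\cX-\sigma)_+$. Consequently,
\begin{equation}\label{eq:split}
\sigma-\chi_\cX+\beta_\cX\le(\sigma-\chi_\cX)_+ .
\end{equation}
\end{lemm}
\begin{proof}
Put $N=(\chi_\cX-\sigma)_+$, so that $\chi_\cX\le\sigma+N$. With inverses taken on supports, set $\varphi=\sigma(\sigma+N)^{-1}\chi$ and $\beta=N(\sigma+N)^{-1}\chi$. Then $\varphi_\cX\le\sigma(\sigma+N)^{-1}\sigma\le\sigma$, and likewise $\beta_\cX\le N$.
\end{proof}

\begin{lemm}[Overlap bound]\label{lemm:overlap}
If $\varphi_\cX\le\sigma$ and $\zeta\in\cX\otimes\cY$ has Schmidt rank at most $s$, then $|\la\varphi|\zeta\ra|^2\le s\la\zeta|\sigma|\zeta\ra$.
\end{lemm}
\begin{proof}
Since $\varphi=\sigma^{1/2}L$ for a contraction $L$, we have $|\la\varphi|\zeta\ra|\le\|\sigma^{1/2}\zeta\|_1\le\sqrt s\,\|\sigma^{1/2}\zeta\|_2$.
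\end{proof}

\begin{lemm}[Haar average]\label{lemm:haar}
Let $U$ be Haar distributed on $CD$, and let $O$ be any operator on $CDE$. Then
\[
\mathds{E}\,\Big\|\Tr_D\big[U\rho_E^{1/2}OU^\dagger\big]-\pi_C\otimes\Tr_{CD}\big[\rho_E^{1/2}O\big]\Big\|_1\le\sqrt{|C|/|D|}\;\|O\|_2 .
\]
\end{lemm}
\begin{proof}
The left side vanishes if $|C|=1$. Otherwise let $O_0=O-\pi_{CD}\otimes\Tr_{CD}O$, which satisfies $\|O_0\|_2\le\|O\|_2$. The second-moment formula for the Haar measure (see \cite[\S5]{SGC24}) gives
\[
\mathds{E}\,\|\Tr_D[UO_0U^\dagger]\|_2^2=\frac{|D|(|C|^2-1)}{|C|^2|D|^2-1}\|O_0\|_2^2\le\frac{\|O\|_2^2}{|D|}.
\]
Now apply H\"older's inequality with $\|\one_C\otimes\rho_E^{1/2}\|_2=\sqrt{|C|}$.
\end{proof}

\subsection{The Gaussian limit}

Let $\Gamma$ be the bosonic Fock space over the finite-dimensional space $\psi^\perp\subset ABE$. Let $\Omega$ be its vacuum, and write $\la O\ra:=\la\Omega|O|\Omega\ra$. The field operators $\Psi(\xi):=a(\xi)+a^\dagger(\xi)$ satisfy
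\[
[\Psi(\xi),\Psi(\xi')]=2\mathrm{i}\im\la\xi|\xi'\ra,\qquad\la\e^{\mathrm{i}\Psi(\xi)}\ra=\e^{-\|\xi\|^2/2}.
\]
For a subsystem $S$, define the real subspace
\[
\cK_S:=\{O\psi:\ O=O^\dagger\text{ acts on }S,\ \la\psi|O|\psi\ra=0\}.
\]
Let $\cM_S$ be the von Neumann algebra generated by $\e^{\mathrm{i}\Psi(\xi)}$ for $\xi\in\cK_S$. We write $\cK^\perp$ and $\cK'$ for the complements of $\cK$ in $\psi^\perp$ with respect to $\re\la\cdot|\cdot\ra$ and $\im\la\cdot|\cdot\ra$, respectively.

Set
\[
x:=(-\log\rho_A-H(A))\psi,\qquad w:=(\log\rho_E-\log\rho_B-H(A|E))\psi,\qquad g:=x-w,
\]
and let $X:=\Psi(x)$, $W:=\Psi(w)$ and $G:=\Psi(g)=X-W$. Since $(\log\rho_B)\psi=(\log\rho_{AE})\psi$, the variance of $W$ is the conditional information variance $V(A|E)$, and that of $G$ is $V$.

The algebras $\cM_A$ and $\cM_E$ commute. Because $\Tr(\rho_S[\log\rho_S,O])=0$ for every $O$ on $S$, the fields $X$ and $W$ commute with each other and with both algebras. We write $\Pr$ for the joint law of commuting observables in the vacuum. On $n$ copies, the counterparts of $X$ and $W$ are the commuting operators
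\[
X_n:=\frac{-\log\rho_A^{\otimes n}-nH(A)}{\sqrt n},\qquad W_n:=\frac{\log\rho_E^{\otimes n}-\log\rho_B^{\otimes n}-nH(A|E)}{\sqrt n}.
\]
Let $Q^S_p$ be the eigenprojection of $\rho_S^{\otimes n}$ for the eigenvalue $p$. Its rank is at most $1/p$. The number $\nu$ of triples of eigenvalues on $A$, $B$ and $E$ is polynomial in $n$.

The symmetric subspace of $(ABE)^{\otimes n}$ is canonically the subspace of $\Gamma$ with at most $n$ particles, and $\psi^{\otimes n}$ corresponds to $\Omega$. We use this identification throughout. For an operator $O_n$ on $(ABE)^{\otimes n}$, let $\widehat O_n$ be its compression to the symmetric subspace, extended by zero to $\Gamma$. We write $O_n\rightsquigarrow O$ if the $O_n$ are permutation invariant and uniformly bounded, and both $\widehat O_n\to O$ and $\widehat O_n^\dagger\to O^\dagger$ strongly. This convergence respects sums, products and adjoints.

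\begin{lemm}[Gaussian limit]\label{lemm:clt}
Let $S\in\{A,E,AB\}$, with complement $S^{\rm c}$ in $ABE$. Then $\cM_S$ is the commutant of $\cM_{S^{\rm c}}$, and the following hold.
\begin{enumerate}
\item[(i)] For $a,b\ne0$, we have $\{X_n\le a\}\rightsquigarrow\{X\le a\}$ and $\{W_n\ge b\}\rightsquigarrow\{W\ge b\}$.
\item[(ii)] If $O_n$ are uniformly bounded operators on $S^n$, then every subsequence of $\widehat O_n$ has a further subsequence converging weakly to an element of $\cM_S$.
\item[(iii)] If $O_1,\dots,O_m\in\cM_S$ and $\sum_jO_j^\dagger O_j\le\one$, then there are $O_{j,n}$ on $S^n$ with $O_{j,n}\rightsquigarrow O_j$ and $\sum_jO_{j,n}^\dagger O_{j,n}\le\one$.
\end{enumerate}
\end{lemm}
\begin{proof}
Araki's duality theorem \cite{Ara63} says that the algebras generated by a closed real subspace $\cK$ and by $\cK'$ are each other's commutants. So we must check that $\cK_{S^{\rm c}}'=\cK_S$. The inclusion $\supset$ is clear. Conversely, view $\xi\in\cK_{S^{\rm c}}'$ and $\psi$ as matrices from $S^{\rm c}$ to $S$. The hypothesis says that $\psi^\dagger\xi=\xi^\dagger\psi$. Either $\psi$ or $\psi^\dagger$ is injective, so $\ker\psi\subset\ker\xi$. Hence $\psi v\mapsto\xi v$ is a well-defined symmetric operator on the range of $\psi$. Any Hermitian extension $O$ satisfies $\xi=O\psi$, so $\xi\in\cK_S$.

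(i) Let $O$ be Hermitian on $ABE$ with $\xi=O\psi\perp\psi$, and let $F_n(O)=n^{-1/2}\sum_{i=1}^nO^{(i)}$. On the symmetric subspace,
\[
F_n(O)=a^\dagger(\xi)\sqrt{1-\mathcal N/n}+\sqrt{1-\mathcal N/n}\;a(\xi)+n^{-1/2}\,\mathrm d\Gamma(O^\perp).
\]
Here $\mathcal N$ is the number operator, and $\mathrm d\Gamma(O^\perp)$ is the second quantization of the compression of $O$ to $\psi^\perp$. This converges to $\Psi(\xi)$ on finite-particle vectors, which form a core, so we have strong resolvent convergence. Thus $f(F_n(O))\rightsquigarrow f(\Psi(\xi))$ for bounded continuous $f$, and for indicators of half-lines whose endpoint is not an eigenvalue of $\Psi(\xi)$ \cite[Theorems VIII.20, VIII.24, VIII.25]{RS80}. A field operator has no nonzero eigenvalue, which gives (i).

(ii) Bounded sets of operators on $\Gamma$ are relatively sequentially compact in the weak operator topology. For $O$ on $S^{\rm c}$, the operator $\widehat O_n$ commutes with the compression of $\e^{\mathrm{i}F_n(O)}$. Every weak limit therefore commutes with $\cM_{S^{\rm c}}$.

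(iii) The limits under $\rightsquigarrow$ of operators on $S^n$ form a $*$-algebra $\mathcal A$, which contains the generators of $\cM_S$. Suppose first that all $O_j$ lie in $\mathcal A$. Multiply their approximants on the right by $h(\sum_jO_{j,n}^\dagger O_{j,n})$, where $h(s)=\min\{1,s^{-1/2}\}$. This enforces the inequality without changing the limits. In particular, contractions in $\mathcal A$ have contractive approximants. The strong$^*$ topology is metrizable on the unit ball, so a diagonal argument shows that the unit ball of $\mathcal A$ is closed. Kaplansky's density theorem now gives $\cM_S\subset\mathcal A$.
\end{proof}

\section{Quantum Decoupling}\label{sec:main}

We start with the one-shot result. Let $m:=\lceil\log_2|A|\rceil+1$, and define
\begin{equation}\label{eq:sdp}
\cS(\rho,k):=\min\sum_{j=0}^{m-1}\Tr\Big(t_j\rho_E-(M_j^{1/2}\psi)_E+(M_j^{1/2}\psi-\varphi_j)_E\Big)_+ .
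\end{equation}
The minimum is over probability vectors $(t_j)$, operators $M_j\ge0$ on $A$, and vectors $\varphi_j\in ABE$ satisfying
\[
\sum_jM_j\le\one_A,\qquad\Tr M_j\le2^j\e^k,\qquad(\varphi_j)_{AE}\le2^{-j}\e^k\,\one_A\otimes\rho_E .
\]

\begin{theo}[One-shot characterization]\label{theo:oneshot}
For every $\rho_{AE}$, $k\ge0$ and $\delta\in(0,1)$,
\[
\cS(\rho,k+\log2)\le\Delta(\rho,k)\qquad\text{and}\qquad\Delta\Big(\rho,\,k+\log\frac{18m^2}{\delta^{3/2}}\Big)\le\cS(\rho,k)+\delta .
\]
\end{theo}

\begin{remark}
The minimization \eqref{eq:sdp} is a semidefinite program of size polynomial in $|A||E|$. Projecting $\varphi_j$ onto the support of $M_j$ cannot increase the objective, so we may use the variable $\tilde\varphi_j=M_j^{1/2}\varphi_j$. The last constraint becomes $(\tilde\varphi_j)_{AE}\le2^{-j}\e^kM_j\otimes\rho_E$, and the operator in \eqref{eq:sdp} becomes
\[
t_j\rho_E-\Tr_{AB}\big[|\tilde\varphi_j\ra\la\psi|+|\psi\ra\la\tilde\varphi_j|\big]+(M_j^{-1/2}\tilde\varphi_j)_E .
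\]
By Schur complements, both that constraint and an upper bound on the last term are linear matrix inequalities.
\end{remark}

We next define the limiting problem.

\begin{defn}\label{defn:strategy}
A \emph{strategy} is a finite family $(u_j,t_j,M_j)$ of real labels $u_j$, probabilities $t_j$ summing to one, and positive operators $M_j\in\cM_A$ with $\sum_jM_j\le\one$. At rate $r\in\mathds R$, put
\[
P_j:=\{X-r\le u_j\le W+r\},\qquad v_j:=M_j^{1/2}P_j\Omega .
\]
The \emph{Gaussian decoupling error} is
\begin{equation}\label{eq:E}
\cE(r):=\inf_{\text{strategies}}\ \sum_j\ \sup_{\text{tests }T\in\cM_E}\big\la(t_j-M_jP_j)\,T\big\ra .
\end{equation}
\end{defn}

The operators $M_j$, $P_j$ and $T$ commute, so $\la M_jP_jT\ra=\la v_j|T|v_j\ra$. It follows that the error of each strategy is nonincreasing in $r$. The problem depends only on the inner products among $x$, $w$, $\cK_A$ and $\cK_E$, which are single-copy data. Write $k_n(r):=\frac n2I+\sqrt n\,r$.

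\begin{theo}[Limiting error]\label{theo:second}
Let $I>0$, and let $\pi_{\ell_n}$ be maximally mixed ancillas of arbitrary dimensions $\ell_n$ held by Alice. For all $r'<r<r''$,
\[
\cE(r'')\le\liminf_{n\to\infty}\Delta\big(\rho^{\otimes n}\otimes\pi_{\ell_n},k_n(r)\big)\le\limsup_{n\to\infty}\Delta\big(\rho^{\otimes n},k_n(r)\big)\le\cE(r').
\]
The last inequality also holds when $U:A^n\to CD$ must be unitary.
\end{theo}

\begin{prop}\label{prop:basic}
The function $\cE$ satisfies
\begin{equation}\label{eq:bounds}
\Pr[G>2r]\le\cE(r)\le1-\sup_{u\in\mathds R}\Pr[X-r\le u\le W+r].
\end{equation}
The upper bound is an equality if $x,w\in\cK_E$. If $V>0$, then $\cE$ is Lipschitz with constant $2/\sqrt V$.
\end{prop}
\begin{proof}
For the lower bound take $T=\one$ and use $P_j\le\{G\le2r\}$. For the upper bound take one label with $M=\one$. If $x,w\in\cK_E$, then $\one-P_j$ is an allowed test, and every strategy has error at least $\sum_jt_j\la\one-P_j\ra$.

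For the last claim, let $\eta>0$ and let $\mathsf D$ be the displacement operator with amplitude $\eta g/V$. Conjugation by $\mathsf D$ preserves each $\cM_S$. It shifts $G$ by $2\eta$ and shifts $X$ by some constant $a$. It therefore maps the window projection with label $u_j$ and rate $r+\eta$ to the one with label $u_j-a+\eta$ and rate $r$. The error of the conjugated strategy at rate $r$ equals that of the original at rate $r+\eta$, evaluated in $\mathsf D\Omega$. For any tests $T_j$, the operator $\sum_j(t_j-M_jP_j)T_j$ has norm at most one. The states $\Omega$ and $\mathsf D\Omega$ have trace distance $(1-\e^{-\eta^2/V})^{1/2}\le\eta/\sqrt V$. Hence $\cE(r)\le\cE(r+\eta)+2\eta/\sqrt V$.
\end{proof}

By \eqref{eq:bounds}, $\cE$ tends to one at $-\infty$ and to zero at $+\infty$. Theorem~\ref{theo:second} and monotonicity then give the following.

\begin{prop}[Second-order asymptotics]\label{prop:rate}
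Let $I>0$ and $\eps\in(0,1)$. Then
\[
\inf\Big\{r:\limsup_{n\to\infty}\Delta(\rho^{\otimes n},k_n(r))\le\eps\Big\}=r_\eps:=\inf\{r:\cE(r)\le\eps\},
\]
and $k^\eps(\rho^{\otimes n})\ge k_n(r_\eps)-o(\sqrt n)$. The expansion \eqref{eq:expansion} holds unless $\cE$ equals $\eps$ on an interval of positive length, which excludes at most countably many $\eps$. If $V>0$, then $\Delta(\rho^{\otimes n},k_n(r))\to\cE(r)$ for every $r$.
\end{prop}

\begin{remark}[An example]\label{rem:example}
Let $\rho_{AE}=\frac12|0\ra\la0|\otimes|0\ra\la0|+\frac14(|1\ra\la1|+|2\ra\la2|)\otimes|1\ra\la1|$. Then $I=\log2$, $x=w\in\cK_E$ and $\|x\|=\frac12\log2$. So $\cE(r)=\Pr[|X|>r]$, and for every $\eps\in(0,1)$ the optimal number of discarded qubits is
\[
\tfrac n2+\tfrac{\sqrt n}2\,\Phi^{-1}(1-\eps/2)+o(\sqrt n).
\]
The second term is positive even for $\eps$ close to one. With a catalyst, $\frac n2+o(\sqrt n)$ qubits suffice, by \eqref{eq:catach} below.
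\end{remark}

The comparison with catalytic decoupling is decided by the following condition:
\begin{equation}\label{eq:star}
\text{the segment from $x$ to $w$ meets }\cK_A\cap\cK_E^\perp .\tag{$\star$}
\end{equation}
It says that Alice can measure some convex combination of $X$ and $W$, and that this combination is uncorrelated with the environment.

\begin{theo}[When a catalyst helps]\label{theo:gap}
Let $V>0$. Then $\Delta_{\rm cat}(\rho^{\otimes n},k_n(r))\to\Phi(-2r/\sqrt V)$ for every $r$. Moreover:
\begin{enumerate}
\item[(a)] If \eqref{eq:star} holds, then $\cE(r)=\Phi(-2r/\sqrt V)$ for every $r$.
\item[(b)] If \eqref{eq:star} fails, then $\cE(r)>\Phi(-2r/\sqrt V)$ for every $r$. By continuity, $r_\eps$ then strictly exceeds the catalytic rate $-\frac12\sqrt V\,\Phi^{-1}(\eps)$ for every $\eps\in(0,1)$.
\end{enumerate}
\end{theo}

Condition \eqref{eq:star} holds if $\rho_A$ is maximally mixed, since then $x=0$. It also holds if $\rho_{AE}$ is pure, since then $w=-x$. These cases are exceptional.

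\begin{coro}\label{coro:generic}
If $\rho_{AE}$ has full rank and is not a product state, then $V>0$, and \eqref{eq:star} is equivalent to \eqref{eq:fullrank}. For $|A|,|E|\ge2$, case \textup{(b)} therefore holds for Lebesgue-almost every $\rho_{AE}$.
\end{coro}
\begin{proof}
An operator on $AE$ that annihilates $\psi$ is zero. Hence either $g=0$ or $w\in\cK_A$ would make $\log\rho_{AE}$ a sum of local operators, and $\rho_{AE}$ a product. Thus $V>0$, and $x$ is the only point of the segment in $\cK_A$. The condition $x\in\cK_E^\perp$ is \eqref{eq:fullrank}. This is a real-analytic equation on the connected set of full-rank states. It fails for a classical state $p(a,e)$ in which $e$ is correlated with $\log p(a)$, so its solutions form a null set.
\end{proof}

\section{Proof of Achievability Bound}\label{sec:ach}

Both achievability statements use the same protocol. Alice measures her system, scrambles each branch, and keeps a register whose size depends on the outcome.

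\begin{lemm}\label{lemm:protocol}
Let $K_1,\dots,K_m$ act on $A$, with $\sum_jK_j^\dagger K_j\le\one$ and $\rank K_j\le a_j$, where $a_j>0$. Let $\varphi_j\in(\operatorname{ran}K_j)\otimes BE$ satisfy $(\varphi_j)_{AE}\le\lambda_j\one_A\otimes\rho_E$. Put
\[
\chi_j:=K_j\psi,\qquad R_j:=(\chi_j)_E-(\chi_j-\varphi_j)_E .
\]
For every integer $d\ge1$ there is an isometry $U:A\to CD$, with $C=\bigoplus_{j=0}^mC_j$ and $|D|=(m+1)d$, such that
\begin{equation}\label{eq:output}
(U\psi)_{CE}+\Xi\ge\bigoplus_{j=1}^m\pi_{C_j}\otimes R_j,\qquad\Xi\ge0,\qquad\Tr\Xi\le\sum_{j=1}^m\frac{\sqrt{2a_j\lambda_j}}d\,\|2\chi_j-\varphi_j\| .
\end{equation}
In particular, for every probability vector $(t_j)$, the error with target $\tau=\bigoplus_jt_j\pi_{C_j}$ is at most
\begin{equation}\label{eq:acherror}
\sum_j\Tr(t_j\rho_E-R_j)_++\Tr\Xi .
\end{equation}
\end{lemm}
\begin{proof}
Let $|D_1|=d$ and $|C_j|=\lceil a_j/d\rceil$ for $j\ge1$. Embed the range of $K_j$ in $C_jD_1$, and let $U_j$ be a unitary on that space. Treat $K_0=(\one-\sum_{j\ge1}K_j^\dagger K_j)^{1/2}$ in the same way, with $C_0$ large enough and $U_0=\one$. Then
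\[
U:=\sum_{j=0}^mU_jK_j\otimes|j\ra_{D_2}
\]
is an isometry. After discarding $D=D_1D_2$, the output is block diagonal, with blocks $\Tr_{D_1}[U_j(\chi_j)_{AE}U_j^\dagger]$.

View the vectors as matrices from $B$ to $AE$. Then
\[
(\chi_j)_{AE}\ge\chi_j\chi_j^\dagger-(\chi_j-\varphi_j)(\chi_j-\varphi_j)^\dagger .
\]
The right side has partial trace $R_j$ and is the Hermitian part of $\rho_E^{1/2}O_j$, where $O_j=\rho_E^{-1/2}\varphi_j(2\chi_j-\varphi_j)^\dagger$. Our hypothesis gives $\|O_j\|_2\le\sqrt{\lambda_j}\,\|2\chi_j-\varphi_j\|$.

By Lemma~\ref{lemm:haar}, some $U_j$ maps that Hermitian part to within $\sqrt{|C_j|/d}\,\|O_j\|_2$ of $\pi_{C_j}\otimes R_j$ in trace norm. The difference is zero if $|C_j|=1$, and otherwise $|C_j|\le2a_j/d$. Let $\Xi$ be the direct sum of the absolute values of these differences. This proves \eqref{eq:output}. The error equals $\Tr(\tau\otimes\rho_E-(U\psi)_{CE})_+$, and $O\mapsto\Tr O_+$ is monotone and subadditive, so \eqref{eq:acherror} follows.
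\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{theo:oneshot}]
Take an optimal point of \eqref{eq:sdp}, and put $\chi_j=M_j^{1/2}\psi$ and $\beta_j=\chi_j-\varphi_j$. The choice $M_j=0$, $\varphi_j=0$ shows that $\cS\le1$. Since also $\cS\ge1-\sum_j\|\chi_j\|^2+\sum_j\|\beta_j\|^2$, we have
\[
\sum_j\|\beta_j\|^2\le\sum_j\|\chi_j\|^2\le1 .
\]

Let $\gamma=\delta/(2m)$ and $\Theta_j=\{M_j\ge\gamma\}$. Apply Lemma~\ref{lemm:protocol} to the $m$ operators $\Theta_jM_j^{1/2}$ and the vectors $\Theta_j\varphi_j$, with $a_j=2^j\e^k/\gamma$ and $\lambda_j=2^{-j}\e^k$. The resulting $R_j$ satisfy
\[
(\chi_j)_E-(\beta_j)_E-R_j\le\big((\one-\Theta_j)\chi_j\big)_E,
\]
and the right side has trace at most $\gamma$. The first term of \eqref{eq:acherror} is thus at most $\cS(\rho,k)+\delta/2$.

Since $\sum_j\|\chi_j+\beta_j\|\le2\sqrt m$, the second term is at most $4m\e^k/(\sqrt\delta\,d)$. For $d=\lceil8m\e^k\delta^{-3/2}\rceil$ this is at most $\delta/2$, and $(m+1)d\le18m^2\e^k\delta^{-3/2}$.
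\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{theo:second}]
Fix a strategy with $m$ labels at rate $r'<r$. Increasing $r'$ slightly, we may assume that all $u_j\pm r'$ are nonzero. Choose $O_{j,n}\rightsquigarrow M_j^{1/2}$ by Lemma~\ref{lemm:clt}(iii), and set
\[
K_j:=\{X_n\le u_j+r'\}\,O_{j,n},\qquad\varphi_j:=K_j\{W_n\ge u_j-r'\}\psi^{\otimes n}.
\]
The rank of $K_j$ is at most $a_j=\e^{nH(A)+\sqrt n(u_j+r')}$. With $\mu=\e^{nH(A|E)+\sqrt n(u_j-r')}$, we have
\[
\{W_n\ge u_j-r'\}=\sum_q\{\rho_E^{\otimes n}\ge\mu q\}\,Q_q^B .
\]
The terms have orthogonal supports on $B^n$, and $(Q_q^B\psi^{\otimes n})_{A^nE^n}\le q\one$. Since $K_j$ is a contraction on $A^n$,
\[
(\varphi_j)_{A^nE^n}\le\sum_qq\,\one\otimes\{\rho_E^{\otimes n}\ge\mu q\}\le\frac\nu\mu\,\one\otimes\rho_E^{\otimes n}.
\]
We may therefore take $\lambda_j=\nu/\mu$, so that $a_j\lambda_j=\nu\e^{2k_n(r')}$. With $d=\lfloor\e^{k_n(r)}/(m+1)\rfloor$, Lemma~\ref{lemm:protocol} gives $\Tr\Xi\to0$.

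By Lemma~\ref{lemm:clt}(i), the symmetric vectors $\chi_j$ and $\varphi_j$ converge in norm to
\[
\chi_j^\infty=M_j^{1/2}\{X\le u_j+r'\}\Omega\qquad\text{and}\qquad v_j=\{W\ge u_j-r'\}\chi_j^\infty .
\]
Let $T_n$ be any tests on $E^n$, and take any subsequence along which $\widehat T_n$ converges weakly. Its limit is a test $T\in\cM_E$, which commutes with $W$. Hence $\Tr[\rho_E^{\otimes n}T_n]\to\la T\ra$ and
\[
\Tr[R_jT_n]\to\la\chi_j^\infty|T|\chi_j^\infty\ra-\la\chi_j^\infty-v_j|T|\chi_j^\infty-v_j\ra=\la v_j|T|v_j\ra .
\]
The numbers $\Tr[(\varphi_j)_{E^n}T_n]$ have the same limit. Since the tests were arbitrary, Lemma~\ref{lemm:clt}(ii) gives
\begin{equation}\label{eq:Rlimit}
\limsup_n\Tr(t_j\rho_E^{\otimes n}-R_j)_+\le\sup_T\la(t_j-M_jP_j)T\ra,\qquad\|R_j-(\varphi_j)_{E^n}\|_1\to0 .
\end{equation}
Insert the first statement into \eqref{eq:acherror} and optimize the strategy to obtain the bound $\cE(r')$.

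It remains to make $U$ unitary. Here $A$ denotes the original space, and the slack $r-r'$ absorbs constant factors in $|D|$.

Suppose that $H(A)<\log|A|$. The range of $\{X_n\le n^{1/4}\}$ carries weight $1-o(1)$ and has dimension at most $\e^{nH(A)+o(n)}$. Restrict the construction to this subspace. Then every branch, including $j=0$, has rank at most $\e^{nH(A)+o(n)}$. Since $I\le2H(A)$, we can take $|C||D|\le\e^{nH(A)+o(n)}$. For large $n$, enlarge $|D|$ to the next power of $|A|$, enlarge $C$ until $|C||D|=|A|^n$, and extend to a unitary. The output changes by $o(1)$ in trace norm.

Suppose instead that $\rho_A$ is maximally mixed. Then $X=0$, and by \eqref{eq:bounds} the single label $u=-r'$ with $M=\one$ is optimal. Take $K_1=\one$, take $d$ to be a power of $|A|$, and omit $C_0$ and $D_2$. The protocol is then unitary. If $d\ge|A|^n$, Alice simply discards everything.
\end{proof}

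\section{Proof of Converse Bound}\label{sec:conv}

The converse extracts a measurement on Alice's input from the spectrum of the target $\tau_C$.

\begin{proof}[Proof of converse in Theorem~\ref{theo:oneshot}]
Consider a protocol $(U,\tau)$ with $|D|\le\e^k$ and error $\eps$. Apply Lemma~\ref{lemm:split} to $\chi=U\psi$ and $\sigma=\tau\otimes\rho_E$, obtaining $\chi=\varphi+\beta$. Let
\[
\Pi_j:=\{2^{-j-1}<\tau\le2^{-j}\}\quad(j<m-1),\qquad\Pi_{m-1}:=\{\tau\le2^{-(m-1)}\},
\]
and put $t_j=\Tr[\Pi_j\tau]$ and $M_j=U^\dagger\Pi_jU$. For $j<m-1$ we have $\Tr M_j\le|D|\rank\Pi_j\le2^{j+1}\e^k$. For $j=m-1$ we have $\Tr M_j\le|A|\le2^j$.

Write the polar decomposition $\Pi_jU=U_jM_j^{1/2}$, where $U_jU_j^\dagger\le\Pi_j$, and set $\varphi_j=U_j^\dagger\varphi$. By \eqref{eq:lift}, $\varphi_{CDE}\le\e^k\one_D\otimes\tau\otimes\rho_E$. Thus $(\varphi_j)_{AE}\le2^{-j}\e^k\one_A\otimes\rho_E$, and our point is feasible at cost $k+\log2$.

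Moreover, $(M_j^{1/2}\psi)_E=(\Pi_j\chi)_E$ and $(M_j^{1/2}\psi-\varphi_j)_E=(U_j^\dagger\beta)_E\le(\Pi_j\beta)_E$. By \eqref{eq:split}, the $j$th operator in \eqref{eq:sdp} is at most $\Tr_C[\Pi_j(\sigma-\chi_{CE})_+]$. These upper bounds are positive, and their traces sum to $\eps$.
\end{proof}

For the asymptotic converse, fix $r$ and a sequence of protocols $(U,\tau)$ for $\rho^{\otimes n}\otimes\pi_\ell$ with $|D|\le\e^k$. Here $k=k_n(r)$ and $\ell=\ell_n$. Let $\phi_{A'B'}$ purify $\pi_\ell$, and put $\psi_n=\psi^{\otimes n}\otimes\phi$ and $\chi=U\psi_n$.

Fix $\eta>0$ and a grid $u_1<\dots<u_m$ of spacing $\eta$, and set $u_0=-\infty$ and $u_{m+1}=+\infty$. Let $h=H(A)-I/2$. For $0\le j\le m$, define
\[
\Pi_j:=\Big\{u_j\le\frac{-\log(\ell\tau)-nh}{\sqrt n}<u_{j+1}\Big\},\qquad t_{j,n}:=\Tr[\Pi_j\tau],\qquad M_{j,n}:=\la\phi|U^\dagger\Pi_jU|\phi\ra,
\]
where the kernel of $\tau$ is included in $\Pi_m$. The $M_{j,n}$ form a measurement on $A^n$. Also define
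\[
a_j:=u_{j+1}+r+\eta,\qquad b_j:=u_j-r-\eta,\qquad\bar P_{j,n}:=\{X_n\le a_j\}\{W_n\ge b_j\}.
\]
We choose the grid so that no $a_j$ or $b_j$ is zero. Then $\bar P_{j,n}\rightsquigarrow\bar P_j:=\{X\le a_j\}\{W\ge b_j\}$. The next lemma shows that the part of the state outside this window does not contribute.

\begin{lemm}\label{lemm:negligible}
For each $n$, let $\varphi\in CDE^nB^nB'$ satisfy $\varphi_{CE^n}\le\tau\otimes\omega$ for a state $\omega$, and let $T_n$ be a contraction on $E^n$. If $\omega=\rho_E^{\otimes n}$ or $T_n=\one$, then for every $j$,
\[
\la\varphi|\Pi_jU(\one-\bar P_{j,n})T_n|\psi_n\ra\to0 .
\]
\end{lemm}
\begin{proof}
Write $\one-\bar P_{j,n}=\{X_n>a_j\}+\{X_n\le a_j\}\{W_n<b_j\}$.

The first term occurs only for $j<m$, and then $\rank\Pi_j\le\ell\,\e^{nh+\sqrt nu_{j+1}}$. Therefore
\[
\|\Pi_jU\{X_n>a_j\}T_n\psi_n\|^2\le\e^k\rank\Pi_j\cdot\ell^{-1}\e^{-nH(A)-\sqrt na_j}\le\e^{-\sqrt n\eta}.
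\]
Since $\|\varphi\|\le1$, this term is negligible.

The second term occurs only for $j>0$, and then $\|\Pi_j\tau\|_\infty\le\ell^{-1}\e^{-nh-\sqrt nu_j}$. It produces at most $\nu$ vectors of the form
\[
\zeta=\Pi_jU\{X_n\le a_j\}Q_p^EQ_q^BT_n\psi_n,\qquad p/q<\e^{nH(A|E)+\sqrt nb_j}.
\]
Each has Schmidt rank at most $\ell/q$ between $CDE^n$ and $B^nB'$. Under either hypothesis of the lemma, $\|\omega^{1/2}Q_p^ET_n\psi_n\|^2\le p$. By \eqref{eq:lift} and Lemma~\ref{lemm:overlap},
\[
|\la\varphi|\zeta\ra|^2\le\frac\ell q\,\e^k\,\|\Pi_j\tau\|_\infty\,p\le\e^{-\sqrt n\eta},
\]
where we used $I/2-h+H(A|E)=0$. Finally, $\nu\e^{-\sqrt n\eta/2}\to0$.
\end{proof}

\begin{proof}[Proof of converse in Theorem~\ref{theo:second}]
Let $\eps_n$ be the errors of the protocols. Pass to a subsequence along which $\eps_n$ tends to its lower limit, $t_{j,n}\to t_j$, and $\widehat M_{j,n}\to M_j\in\cM_A$ weakly. The $M_j$ are positive and sum to $\one$.

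Fix tests $T_j\in\cM_E$. Lemma~\ref{lemm:clt}(iii), applied to each square root, gives tests $T_{j,n}\rightsquigarrow T_j$ on $E^n$. Split $\chi=\varphi+\beta$ by Lemma~\ref{lemm:split} with $\sigma=\tau\otimes\rho_E^{\otimes n}$. Put $\Theta_j=\Pi_j\otimes T_{j,n}$. Since $\sum_j\Theta_j$ is a test, \eqref{eq:split} gives
\[
\eps_n\ge\sum_j\Big(t_{j,n}\Tr[\rho_E^{\otimes n}T_{j,n}]-\la\chi|\Theta_j|\chi\ra+\la\beta|\Theta_j|\beta\ra\Big).
\]
Let $\gamma_j=U(\one-\bar P_{j,n})\psi_n$. Expanding $\la\beta-\gamma_j|\Theta_j|\beta-\gamma_j\ra\ge0$ and using $\beta=\chi-\varphi$, we obtain
\[
\la\chi|\Theta_j|\chi\ra-\la\beta|\Theta_j|\beta\ra\le\la\chi-\gamma_j|\Theta_j|\chi-\gamma_j\ra+2\re\la\varphi|\Theta_j|\gamma_j\ra .
\]
The limits $T_j$ and $\bar P_j$ commute, so $\|[T_{j,n},\bar P_{j,n}]\psi_n\|\to0$. The last term therefore tends to zero by Lemma~\ref{lemm:negligible}. The first term on the right is
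\[
\la\bar P_{j,n}\psi^{\otimes n}|M_{j,n}|T_{j,n}\bar P_{j,n}\psi^{\otimes n}\ra .
\]
Both vectors are symmetric and converge in norm, so this tends to $\la M_j\bar P_jT_j\ra$. As the tests were arbitrary,
\[
\liminf_n\eps_n\ge\sum_{j=0}^m\sup_T\la(t_j-M_j\bar P_j)T\ra .
\]

For $0<j<m$, the projection $\bar P_j$ lies below the window projection with label $u_j$ and rate $r+2\eta$. For $j\in\{0,m\}$, replace $M_j$ by zero and assign any finite label. This increases the $j$th term by at most $\la\bar P_j\ra$, as the test $T=\one$ shows. We now have a strategy, and so
\[
\liminf_n\eps_n\ge\cE(r+2\eta)-\Pr[X\le u_1+r+\eta]-\Pr[W\ge u_m-r-\eta].
\]
Let $u_1\to-\infty$ and $u_m\to+\infty$, and take $2\eta=r''-r$. The middle inequality of Theorem~\ref{theo:second} holds because Alice may keep the ancilla untouched.
\end{proof}

\section{Proof of the Catalytic Gap}\label{sec:gap}

Throughout this section $r$ is fixed, $P_G:=\{G\le2r\}$ and $p:=\la P_G\ra$. If $V>0$, then $1-p=\Phi(-2r/\sqrt V)$.

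\subsection{Measuring a field}\label{sec:rounding}

Let $S$ be $\Psi(s)$ plus a constant, where $s\in\cK_A$. Suppose that $X-r\le S\le W+r$ whenever $G\le2r$. Given $\eta,\delta>0$, partition $\mathds R$ into finitely many intervals $\mathcal I_j$. We require that the bounded ones have length at most $\eta$, and that $S$ falls in the two unbounded ones with total probability at most $\delta$.

Choose $u_j\in\mathcal I_j$ and $M_j=\{S\in\mathcal I_j\}$. At rate $r+\eta$, we have $M_jP_j\ge M_jP_G$ for each bounded interval. So for every probability vector $(t_j)$,
\begin{equation}\label{eq:rounding}
\cE(r+\eta)\le1-p+\delta+\sum_j\sup_T\la(t_j-M_j)T\ra .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:gap}\textup{(a)}]
Let $s=(1-c)x+cw\in\cK_A\cap\cK_E^\perp$ with $c\in[0,1]$, and take $S=(1-c)(X-r)+c(W+r)$. Since $\la s|e\ra=0$ for every $e\in\cK_E$, the vacuum factorizes between functions of $S$ and $\cM_E$. The sum in \eqref{eq:rounding} thus vanishes for $t_j=\la M_j\ra$. Let $\delta,\eta\to0$ and use Proposition~\ref{prop:basic}.
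\end{proof}

\subsection{The catalytic limit}\label{sec:catalyst}

Give Alice a state $\theta$ for which $-\log\theta$ has variance $v>0$. This variance can be arbitrarily large. For $\rho\otimes\theta$, the Fock space factorizes as $\Gamma\otimes\Gamma_1$, with vacuum $\Omega\otimes\Omega_1$, and the algebra of the environment is $\cM_E\otimes\one$. The fields $X$ and $W$ become $X+X_1$ and $W+X_1$, where $X_1$ acts on $\Gamma_1$ and has variance $v$. The quantities $I$, $V$ and $G$ are unchanged.

Apply Section~\ref{sec:rounding} to $S=X+X_1-r$, and set
\[
t_j=\Pr[X_1-r\in\mathcal I_j],\qquad p_j(X)=\Pr[S\in\mathcal I_j\mid X].
\]
Comparing two normal densities of variance $v$ gives
\begin{equation}\label{eq:shift}
\sum_j|t_j-p_j(X)|\le|X|/\sqrt v .
\end{equation}
Since $\la M_jT\ra=\la p_j(X)T\ra$, the sum in \eqref{eq:rounding} is at most $\|x\|/\sqrt v$. Therefore
\begin{equation}\label{eq:catach}
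\inf_\theta\cE_{\rho\otimes\theta}(r+\eta)\le1-p\qquad\text{for every }\eta>0 .
\end{equation}
For $V>0$, Proposition~\ref{prop:basic} lets us take $\eta=0$. Theorem~\ref{theo:second} with the catalyst $\theta^{\otimes n}$ then gives $\limsup_n\Delta_{\rm cat}\le1-p$.

For the converse, take any protocol of cost $k=k_n(r)$ and error $\eps_n$, with a catalyst purified by $\phi$. Split $\chi=U(\psi^{\otimes n}\otimes\phi)=\varphi+\beta$ by Lemma~\ref{lemm:split}, so that $\|\beta\|^2\le\eps_n$. Let
\[
\gamma=U\big(\{X_n-W_n>2r+\eta\}\psi^{\otimes n}\otimes\phi\big).
\]
Since $\la\chi|\gamma\ra=\|\gamma\|^2$,
\[
\eps_n\ge2\re\la\beta|\gamma\ra-\|\gamma\|^2=\|\gamma\|^2-2\re\la\varphi|\gamma\ra .
\]
By \eqref{eq:lift}, the vector $\varphi'=(\one\otimes\la\phi|)U^\dagger\varphi$ satisfies $\varphi'_{A^nE^n}\le\e^{2k}\sigma_{A^n}\otimes\rho_E^{\otimes n}$ for some state $\sigma_{A^n}$. The overlap $\la\varphi|\gamma\ra$ is a sum of at most $\nu$ terms $\la\varphi'|Q_a^AQ_b^EQ_c^B|\psi^{\otimes n}\ra$ with $c/(ab)>\e^{2k+\sqrt n\eta}$. By Lemma~\ref{lemm:overlap}, each has squared modulus at most $\e^{2k}ab/c<\e^{-\sqrt n\eta}$. The central limit theorem gives $\liminf_n\eps_n\ge\Pr[G>2r+\eta]$. Letting $\eta\to0$ proves the first assertion of Theorem~\ref{theo:gap}.

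\subsection{The obstruction}

To match the catalytic error, a strategy would have to hit the window almost whenever it is nonempty, while keeping its label hidden from $E$. The next lemma rules this out. Let
\[
\Lambda:=p-\sum_j\|v_j\|^2\ge0
\]
be the probability that the window is nonempty but is missed.

\begin{lemm}\label{lemm:nogo}
Suppose that $V>0$ and that \eqref{eq:star} fails. Then no sequence of strategies at rate $r$ satisfies both $\Lambda\to0$ and
\begin{equation}\label{eq:hidden}
\sum_j\big(\|Qv_j\|^2-t_j\la Q\ra\big)_+\to0\qquad\text{for every projection }Q\in\cM_E .
\end{equation}
\end{lemm}
\begin{proof}
Suppose that such a sequence exists. Alice's measurement, $X$, $W$ and any single field of $E$ commute, so they have a joint law. Let $u$ be her label, and call it a \emph{hit} if it is defined and satisfies \eqref{eq:window}.

\emph{Step 1: a bound on the label.} We find $w'\in\{w,x\}$ such that the segment from $x$ to $w'$ misses $\cK_E^\perp$ and, with $W'=\Psi(w')$,
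\begin{equation}\label{eq:trap}
\Pr\big[\text{hit},\ u>W'+|r|+1\big]\to0 .
\end{equation}
If the segment from $x$ to $w$ misses $\cK_E^\perp$, take $w'=w$. Otherwise, the failure of \eqref{eq:star} implies that $w\notin\cK_A$ and $x\notin\cK_E^\perp$. We then take $w'=x$ and show that $\Pr[u>X-r+1]\to0$.

This probability is $\la O\ra$ for the test $O=\sum_jM_j\{X<u_j+r-1\}\in\cM_A$. If $u>X-r+1$ and $G\ge2r-1$, then $u>W+r$. Hence
\[
\la O\,\{2r-1\le G\le2r\}\ra\le\Lambda\to0 .
\]
Let $O_\infty\in\cM_A$ be any weak subsequential limit of these tests, and put $\zeta=O_\infty^{1/2}\Omega$. Since $O_\infty$ commutes with $G$, we have $\{2r-1\le G\le2r\}\zeta=0$.

Because $g\notin\cK_A=(\cK_A')'$, there is $f\in\cK_A'$ with $\im\la g|f\ra=\frac12$. Then $G$ and $\Psi(f)$ form a canonical pair. By the Stone--von Neumann theorem, we may represent them as position and momentum on a space of vector-valued $L^2$ functions on $\mathds R$. The operator $O_\infty^{1/2}$ commutes with $\Psi(f)$. So $\zeta$, like $\Omega$, lies in the domain of $\e^{s\Psi(f)}$ for every real $s$. By the Paley--Wiener theorem, $\zeta$ is the restriction of an entire function. It vanishes on an interval, so $\zeta=0$. Thus $\la O\ra\to0$, which proves \eqref{eq:trap}.

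\emph{Step 2: the environment can locate the label.} Project the segment from $x$ to $w'$ onto $\cK_E$, orthogonally for $\re\la\cdot|\cdot\ra$. The image does not contain zero. Hence there is a unit vector $e\in\cK_E$ for which $\alpha=\re\la e|x\ra$ and $\alpha'=\re\la e|w'\ra$ are nonzero and have the same sign. Replacing $e$ by $-e$ if necessary, we also have $\re\la e|g\ra\le0$.

Let $N=\Psi(e)$. As $s\to+\infty$, the conditional probability $\Pr[G\le2r\mid N=s]$ either tends to one or is constantly $p$. It is therefore at least $p/2$ for all large $s$, and $p>0$ because $V>0$. The Gaussian variables $X-\alpha N$ and $W'-\alpha'N$ are jointly independent of $N$. So there is a constant $R$ such that, for all large $s$ and given $N\in[s,s+1]$, with probability at least $p/4$ we have
\[
G\le2r,\qquad X-r\ge\alpha s-R,\qquad W'+|r|+1\le\alpha's+R .
\]
Put $\mathcal B_s=[\alpha s-R,\alpha's+R]$ and $Q=\{s\le N\le s+1\}$, and note that $\la Q\ra>0$. From $\Lambda\to0$ and \eqref{eq:trap} we get, along the sequence of strategies,
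\[
\liminf\sum_{j:\,u_j\in\mathcal B_s}\|Qv_j\|^2\ge\frac p4\la Q\ra .
\]
By \eqref{eq:hidden}, $\liminf\sum_{j:\,u_j\in\mathcal B_s}t_j\ge p/4$ for every large $s$.

Since $\alpha$ and $\alpha'$ have the same sign, the sets $\mathcal B_s$ eventually leave every bounded set. We can thus choose more than $4/p$ values of $s$ for which they are pairwise disjoint. This contradicts $\sum_jt_j=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gap}\textup{(b)}]
For each $j$, use the better of the tests $\one$ and $\one-Q$ in \eqref{eq:E}. The error of a strategy is then at least
\[
1-p+\Lambda+\sum_j\big(\|Qv_j\|^2-t_j\la Q\ra\big)_+ .
\]
If $\cE(r)=1-p$, a minimizing sequence would contradict Lemma~\ref{lemm:nogo}.
\end{proof}

\section{Application: Quantum State Merging}\label{sec:merging}

Alice and Bob hold the parts $A$ and $B$ of $\psi_{ABE}$. Alice encodes $A$ into a quantum message $D$ with $|D|\le\e^k$, and Bob applies a channel $DB\to AB$ to reconstruct $\psi$. Dilating both channels and applying Uhlmann's theorem shows that their best fidelity is
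\[
\mathsf F(\rho,k):=\sup_{U,\tau}F\big((U\psi)_{CE},\tau_C\otimes\rho_E\big).
\]
If they also share a pure state with marginal $\theta$, their best fidelity is $\mathsf F(\rho\otimes\theta,k)$. Let $\mathsf F^\circ(\rho,k)$ be the same supremum with $\rho_E$ replaced by an optimized state $\omega_E$. This is the criterion of \cite{MBD17}.

The Gaussian counterparts are
\[
\cF(r):=\sup\sum_j\sqrt{t_j}\,\re\la\Omega|L_jv_j\ra,\qquad\cF^\circ(r):=\sup\Big\|\sum_j\sqrt{t_j}\,L_jv_j\Big\| .
\]
Both suprema run over strategies and contractions $L_j$. For $\cF$, the $L_j$ lie in $\cM_{AB}$. For $\cF^\circ$, they are columns of a common finite length with entries in $\cM_{AB}$.

Window projections lie in $\cM_E'=\cM_{AB}$ and can be absorbed into $L_j$, so both functions are nondecreasing. They lie between $\sup_u\Pr[X-r\le u\le W+r]$ and $\Pr[G\le2r]^{1/2}$. The operator $\sum_j\sqrt{t_j}L_jM_j^{1/2}P_j$ is a contraction. Hence the displacement argument of Proposition~\ref{prop:basic} shows that both functions are $2/\sqrt V$-Lipschitz when $V>0$.

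\begin{theo}\label{theo:merging}
Let $I>0$. For all $r'<r<r''$ and all dimensions $\ell_n$,
\[
\cF(r')\le\liminf_{n\to\infty}\mathsf F\big(\rho^{\otimes n},k_n(r)\big)\le\limsup_{n\to\infty}\mathsf F\big(\rho^{\otimes n}\otimes\pi_{\ell_n},k_n(r)\big)\le\cF(r''),
\]
and unitaries suffice for the first inequality. If $V>0$ and \eqref{eq:star} fails, then for every $r$ there is a state $\theta$ with $\cF_{\rho\otimes\theta}(r)>\cF_\rho(r)$. The same statements hold for $\mathsf F^\circ$ and $\cF^\circ$.
\end{theo}

Thus the second-order communication rate at purified distance $\eps\in(0,1)$, in the sense of Proposition~\ref{prop:rate}, is
\[
\inf\big\{r:\cF(r)\ge\sqrt{1-\eps^2}\big\}.
\]
It is the same with no entanglement as with unlimited maximally entangled states. By continuity and Corollary~\ref{coro:generic}, for almost every $\rho_{AE}$ and every $\eps$, it is strictly lowered by $n$ copies of a suitable fixed entangled state. In contrast, Coudron and Harrow showed that maximally entangled states can replace arbitrary shared entanglement at the price of a constant factor in communication and a small constant increase in error \cite{CH19}.

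\begin{proof}[Proof of Theorem~\ref{theo:merging}]
\emph{Achievability.} Use the protocol of Section~\ref{sec:ach}, and choose contractions $L_{j,n}\rightsquigarrow L_j$ on $(AB)^n$, entrywise in the case of columns. Fidelity is monotone and subadditive in each argument. So \eqref{eq:output} and \eqref{eq:Rlimit} give, for any state $\omega$ on $E^n$ with purification $\xi$,
\[
F\big((U\psi^{\otimes n})_{CE^n},\tau\otimes\omega\big)\ge\sum_j\sqrt{t_j}\,F\big((\varphi_j)_{E^n},\omega\big)-o(1)\ge\sum_j\sqrt{t_j}\,\re\la\xi|L_{j,n}\varphi_j\ra-o(1).
\]
For $\mathsf F$, take $\xi=\psi^{\otimes n}$. For $\mathsf F^\circ$, take $\xi$ proportional to $\sum_j\sqrt{t_j}L_{j,n}\varphi_j$. Since $L_{j,n}\varphi_j\to L_jv_j$, this proves the lower bounds.

The passage to unitaries is unchanged. When $X=0$, the single label $u=-r'$ is again optimal, because its window contains every other window and $\sum_j\sqrt{t_j}L_jM_j^{1/2}P_j$ is a contraction.

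\emph{Converse.} Use the notation of Section~\ref{sec:conv}, with target $\tau\otimes\omega$. By the variational formula for the trace norm, the fidelity equals $\la\varphi|\chi\ra$ for some $\varphi$ with $\varphi_{CE^n}\le\tau\otimes\omega$. Let $\xi$ purify $\omega$, taking $\xi=\psi^{\otimes n}$ in the case of $\mathsf F$.

Since $(\Pi_j\varphi)_{E^n}\le t_{j,n}\omega$, we have $\Pi_j\varphi=\sqrt{t_{j,n}}\,Z_j\xi$ for a contraction $Z_j$ acting on the purifying system. Define $\tilde L_{j,n}=Z_j^\dagger\Pi_jU(\,\cdot\otimes\phi)$ on $(AB)^n$. Then $\tilde L_{j,n}^\dagger\tilde L_{j,n}\le M_{j,n}$. By Lemma~\ref{lemm:negligible} with $T_n=\one$, the fidelity is
\begin{equation}\label{eq:fidconv}
\sum_j\sqrt{t_{j,n}}\,\re\la\xi|\tilde L_{j,n}\bar P_{j,n}|\psi^{\otimes n}\ra+o(1).
\end{equation}
Pass to a subsequence that attains the upper limit and along which $t_{j,n}$ and $\widehat M_{j,n}$ converge.

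For $\mathsf F$, take weak limits $\tilde L_j\in\cM_{AB}$ of the compressions of $\tilde L_{j,n}$. For $\mathsf F^\circ$, bound the sum in \eqref{eq:fidconv} by $\|\sum_j\sqrt{t_{j,n}}\tilde L_{j,n}\bar P_{j,n}\psi^{\otimes n}\|$, and take weak limits of the compressions of $\tilde L_{i,n}^\dagger\tilde L_{j,n}$. These limits form a positive matrix over $\cM_{AB}$, and we let $\tilde L_j$ be the columns of its square root.

In both cases $\tilde L_j^\dagger\tilde L_j\le M_j$, so $\tilde L_j=L_jM_j^{1/2}$ for an admissible contraction $L_j$. Absorbing $\bar P_j$ into $L_j$, the terms with $0<j<m$ contribute at most $\cF(r+2\eta)$ or $\cF^\circ(r+2\eta)$, respectively. The other two contribute at most $\la\bar P_0\ra^{1/2}+\la\bar P_m\ra^{1/2}$, which tends to zero as the grid is extended.

\emph{What a catalyst achieves.} From now on $V>0$. Let $L\in\cM_{AB}$ be any contraction, and use the strategy of Section~\ref{sec:catalyst}. For each bounded interval, take the contraction
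\[
L_j=L\,p_j(X)^{-1/2}\big(\one\otimes|\Omega_1\ra\la\Omega_1|\big)M_jP_G,
\]
which commutes with $\cM_E\otimes\one$. For the other two intervals take $L_j=0$. Then
\[
\sum_j\sqrt{t_j}L_jv_j=L\Big(\sum_{j:\,\mathcal I_j\text{ bounded}}\sqrt{t_jp_j(X)}\Big)P_G\Omega\otimes\Omega_1 .
\]
The sum in parentheses is at most one. By \eqref{eq:shift}, it tends to one in probability as $v\to\infty$ and $\delta\to0$. Letting $\eta\to0$ by the Lipschitz bound, we obtain
\begin{equation}\label{eq:catfid}
\sup_\theta\cF_{\rho\otimes\theta}(r)\ge\re\la LP_G\ra,\qquad\sup_\theta\cF^\circ_{\rho\otimes\theta}(r)\ge\sqrt p .
\end{equation}

\emph{Strict gap for $\cF$.} The functional $T\mapsto\la P_GT\ra$ on $\cM_E$ is positive, normal and dominated by the vacuum state. By Sakai's Radon--Nikodym theorem \cite{Sak65}, there is a test $T_0\in\cM_E$ with $\la P_GT\ra=\la T_0TT_0\ra$ for all $T\in\cM_E$. The map $TP_G\Omega\mapsto TT_0\Omega$ extends to a partial isometry $L\in\cM_E'$ with $\la LP_G\ra=\la T_0\ra$. By \eqref{eq:catfid}, it suffices to show that $\cF(r)<\la T_0\ra$.

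Take a strategy and contractions with value $f=\sum_j\re\la\xi_j|v_j\ra$, where $\xi_j=\sqrt{t_j}L_j^\dagger\Omega$. For $T_\delta=T_0+\delta\one$ with $\delta>0$,
\[
2f=\sum_j\la\xi_j|T_\delta|\xi_j\ra+\sum_j\la v_j|T_\delta^{-1}|v_j\ra-\sum_j\|T_\delta^{-1/2}(T_\delta\xi_j-v_j)\|^2 .
\]
The first sum is at most $\la T_0\ra+\delta$. Since $P_G-\sum_jM_jP_j\ge0$ and $T_\delta^{-1}\ge(1+\delta)^{-1}$, the second is at most
\[
\la T_0T_\delta^{-1}T_0\ra-\frac\Lambda{1+\delta}\le\la T_0\ra-\frac\Lambda{1+\delta}.
\]
Bounding the third sum in the same way and letting $\delta\to0$ gives
\[
\Lambda+\sum_j\|T_0\xi_j-v_j\|^2\le2\big(\la T_0\ra-f\big).
\]
For every projection $Q\in\cM_E$, we also have $\|QT_0\xi_j\|^2\le t_j\la T_0QT_0\ra\le t_j\la Q\ra$. A sequence with $f\to\la T_0\ra$ would therefore satisfy $\Lambda\to0$ and, by the Cauchy--Schwarz inequality, \eqref{eq:hidden}. Lemma~\ref{lemm:nogo} excludes this.

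\emph{Strict gap for $\cF^\circ$.} Write the value as $f=\sum_j\sqrt{t_j}\re\la\xi|L_jv_j\ra$ for a unit vector $\xi$, and put $\zeta_j=\sqrt{pt_j}\,L_j^\dagger\xi$. Since $\sum_j\|\zeta_j\|^2\le p$,
\[
\Lambda+\sum_j\|\zeta_j-v_j\|^2\le2\sqrt p\,(\sqrt p-f).
\]
Suppose that $f\to\sqrt p$, so that the left side tends to zero. For a projection $Q\in\cM_E$, we have $\|Q\zeta_j\|^2\le t_j\,p\|Q\xi\|^2$, and
\[
p\|Q\xi\|^2\le p-\sum_j\|(\one-Q)\zeta_j\|^2=\sum_j\|Qv_j\|^2+o(1)\le\la Q\ra+o(1).
\]
So \eqref{eq:hidden} holds, again contradicting Lemma~\ref{lemm:nogo}. Hence $\cF^\circ(r)<\sqrt p$, and \eqref{eq:catfid} completes the proof.
\end{proof}

\begin{remark}[Erasure of correlations]
In the model of \cite{GPW05}, Alice applies a mixture of $N$ unitaries to $A^n$. With our trace-distance criterion and $I>0$, the second-order rate of $\log N$ is $2r_\eps$. This follows from Theorem~\ref{theo:second} and the conversion in \cite[Proposition~2]{MBD17}. A unitary protocol followed by a random Weyl operator on $D$ is a mixture of $|D|^2$ unitaries. Conversely, round the weights of a mixture to multiples of $d^{-2}$, where $d=\lceil\sqrt{nN}\rceil$, which changes the error by at most $1/n$. Then control the unitaries on the Bell basis of two maximally mixed $d$-dimensional ancillas, and discard one of the two.
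\end{remark}

\section{Conclusions}\label{sec:concl}

We have characterized optimal decoupling without a catalyst in the one-shot setting, and determined its second-order rate for every correlated finite-dimensional state. The spectrum of Alice's output must fit a window set by two entropy fluctuations, and it must also be independent of the environment. For almost every state these requirements conflict. This separates standard from catalytic decoupling, and maximally entangled from general assistance in state merging.

Several questions remain. The problem \eqref{eq:E} is infinite dimensional, and we have evaluated it in closed form only in the cases of Proposition~\ref{prop:basic} and Theorem~\ref{theo:gap}(a). We have not proved that $\cE$ is strictly decreasing where $0<\cE<1$, which would remove the exceptional set in \eqref{eq:expansion}. For the fidelity criteria, we have shown that the failure of \eqref{eq:star} is sufficient for a gap, but not that it is necessary. Finally, our compactness argument gives no rate of convergence, so the third-order term and the moderate deviations remain open.

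\end{document}
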